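# A Short Convergence Proof for Integrated Variational Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated Fourier features speed up Gaussian process regression with stationary priors. The main theorem of Cheema and Rasmussen (2024) says that, for $N$ observations and a spectral tail of order $q$, a number of features of order $(N/(\Delta\delta))^{(q+3)/(2q)}$ brings the training objective within $\Delta$ of the log marginal likelihood with probability $1-\delta$. We give a short, self-contained proof by measuring the error of the kernel matrix in trace norm. The proof handles the exact and approximate features together, gives a two-sided bound, and drops an assumption which excluded the squared exponential kernel. Convergence holds in every dimension. The original exponent, with a constant independent of $N$, holds in one dimension. We show that it is false under the original assumptions in every higher dimension, and prove corrected versions.

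## 1 Introduction

Evaluating the log marginal likelihood $\mathcal L$ of a Gaussian process (GP) on $N$ observations takes $O(N^3)$ operations. Sparse variational methods replace it by a cheaper objective built from $M$ features (Titsias, 2009). Their usefulness depends on how fast $M$ must grow with $N$.

Cheema and Rasmussen (2024), hereafter CR, construct integrated Fourier features (IFF) by averaging the Fourier transform of the process over small cells. The exact features give a lower bound $\mathcal F$ on $\mathcal L$. A numerical approximation to them gives the objective $\mathfrak F$ used in practice. Theorem 4.2 of CR gives a convergence rate for both. The harder case is $\mathfrak F$: it need not be a lower bound, so the standard analysis of variational features does not apply.

Here we avoid that analysis. The kernel matrix is an integral of rank one matrices, and each kind of feature replaces the integral over a cell by a single rank one matrix. The error is of second order in trace norm, and the objective is Lipschitz in that norm on average over the data. Markov's inequality finishes the proof.

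Section 2 fixes notation and Section 3 discusses earlier arguments. Section 4.1 contains the whole proof of the theorem. Sections 4.2 and 4.3, with the appendices, treat higher dimensions and lower bounds. We make three contributions.

- We prove the convergence theorem for both objectives from two short lemmas, using no earlier result on sparse GPs.
- We remove the assumption that the spectral density has a bounded logarithmic derivative, and bound the absolute value of the gap.
- We give a counterexample to the dimension-free exponent, a rate valid in all dimensions, and a smoothness condition which restores the original exponent for $\mathfrak F$.

## 2 Background

Fix inputs $x_1,\dots,x_N\in\mathbb R^D$, a noise variance $\sigma^2>0$, and a stationary covariance function

$$k(\tau)=\int_{\mathbb R^D}s(\xi)e^{i2\pi\xi^\top\tau}\,d\xi ,$$

where the spectral density $s$ is non-negative, even and integrable. With $K_{nn'}=k(x_n-x_{n'})$, the data are $y\sim\mathcal N(0,K+\sigma^2I)$. All expectations and probabilities are over $y$.

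For a real positive semidefinite matrix $P$, define

$$F(P)=\log\mathcal N(y\mid 0,P+\sigma^2I)-\frac{\operatorname{tr}(K-P)}{2\sigma^2}.$$

Then $\mathcal L=F(K)$. For features with covariance $K_{uu}$ and cross-covariance $K_{u\mathfrak f}$, the objective of Titsias (2009) is $F(K_{u\mathfrak f}^*K_{uu}^{-1}K_{u\mathfrak f})$.

We write $|a|$ for the Euclidean norm and $\|X\|_1$ for the trace norm, which is the sum of the singular values. It equals the trace when $X$ is positive semidefinite, and it satisfies

$$|\operatorname{tr}X|\le\|X\|_1,\qquad \|ab^*\|_1=|a||b|,\qquad \|YXY\|_1\le\|Y\|_{\rm op}^2\|X\|_1 .$$

## 3 Related Work

**Bounds on the objective.** Burt et al. (2019, Lemma 2) show that $\mathbb E[\mathcal L-F(P)]\le\operatorname{tr}(K-P)/\sigma^2$ for exact features, where $P\preceq K$. Daskalakis et al. (2022, Proposition 1) and Fink Shustin and Avron (2021, Lemma 1) bound the Kullback–Leibler divergence between two Gaussians whose covariances are ordered up to a scalar factor. Our Lemma 4.1 is a version of the bound of Burt et al. which needs no ordering. It uses the classical diagonalisation of a Gaussian likelihood ratio.

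**Fourier features.** The exact IFF are variational orthogonal features (Burt et al., 2020) built from indicator functions. The approximate IFF amount to equispaced quadrature of the spectral integral. Greengard et al. (2022) and Barnett et al. (2023) bound the entrywise error of such quadrature by Poisson summation, and we borrow that method in the appendices. Jawaid et al. (2026) give entrywise bounds for nonstationary kernels.

**The original proof.** The only earlier proof of the theorem that we know of is in Appendix C of CR. It estimates the trace of the error by the midpoint rule. To pass from the trace to $\mathfrak F$, it compares exact and approximate cross-covariances, checks positivity with Bochner's theorem, estimates the perturbation of a log determinant, and adapts the proof of the lemma of Burt et al. It then applies Markov's inequality to $\mathcal L-\mathfrak F$, which needs further justification because this variable can be negative.

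We keep the midpoint rule and the choice of cell width from CR. Applying the rule to the whole matrix, rather than to its trace, lets Lemma 4.1 replace all four intermediate steps. It also supplies the absolute value which Markov's inequality needs.

## 4 Integrated Fourier Features

Let $\square_1,\dots,\square_M$ be disjoint cubes of side $\varepsilon$, with centres $z_m$ and union $\square$. The features of CR have $K_{uu}=\varepsilon^{-D}I$. Their exact and approximate cross-covariances are

$$c_m(x)=\varepsilon^{-D}\int_{\square_m}\sqrt{s(\xi)}\,e^{-i2\pi\xi^\top x}\,d\xi,\qquad \hat c_m(x)=\sqrt{s(z_m)}\,e^{-i2\pi z_m^\top x}.$$

Let $\varphi(\xi)\in\mathbb C^N$ have entries $e^{i2\pi\xi^\top x_n}$. Put $g=\sqrt s\,\varphi$ and $H=gg^*=s\varphi\varphi^*$, and let $g_m$ be the mean of $g$ over $\square_m$. The kernel matrix and its two approximations are

$$K=\int_{\mathbb R^D}H,\qquad Q=\varepsilon^D\sum_m g_mg_m^*,\qquad \hat Q=\varepsilon^D\sum_mH(z_m), \tag{1}$$

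and the two objectives are $\mathcal F=F(Q)$ and $\mathfrak F=F(\hat Q)$.

### 4.1 Convergence

CR make the following assumptions.

**A1** There are $\beta,q>0$ such that $\int_{[\rho,\infty)^D}s\le\beta k(0)\rho^{-qD}$ for every $\rho>0$.

**A2** The density $s$ has bounded second derivatives.

**A3** There is $L>0$ such that $|\partial_ds|\le2Ls$ for every coordinate $d$.

**A4** The number $M^{1/D}$ is an even integer, and the cells tile the cube of side $M^{1/D}\varepsilon$ centred at the origin.

We will not use A3. Under A4 the grid is symmetric, and $g(-\xi)=\overline{g(\xi)}$, so the positive semidefinite matrices $Q$ and $\hat Q$ are real. The inputs are arbitrary, and enter the constants only through

$$R=\Big(\frac1N\sum_n|x_n|^4\Big)^{1/4}\le\max_n|x_n| .$$

**Lemma 4.1.** *For every real positive semidefinite $P$,*

$$\mathbb E|\mathcal L-F(P)|\le2\sigma^{-2}\|K-P\|_1 .$$

*Proof.* Put $A=K+\sigma^2I$, $B=P+\sigma^2I$ and $r=\sigma^{-2}\|K-P\|_1$. Let $\lambda_i>0$ be the eigenvalues of $B^{-1/2}AB^{-1/2}$, the covariance of $B^{-1/2}y$. In an orthonormal eigenbasis this vector has coordinates $\sqrt{\lambda_i}\,w_i$, with the $w_i$ independent standard normal. Thus $y^\top B^{-1}y=\sum_i\lambda_iw_i^2$ and $y^\top A^{-1}y=\sum_iw_i^2$, so

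$$2(\mathcal L-F(P))=\sum_i(\lambda_i-1)w_i^2-\sum_i\log\lambda_i+\sigma^{-2}\operatorname{tr}(K-P). \tag{2}$$

Since $B\succeq\sigma^2I$,

$$\sum_i|\lambda_i-1|=\|B^{-1/2}(K-P)B^{-1/2}\|_1\le r .$$

Exchanging $A$ and $B$ inverts the eigenvalues, so also $\sum_i|\lambda_i^{-1}-1|\le r$. As $|\log\lambda|\le|\lambda-1|+|\lambda^{-1}-1|$, the three terms on the right of (2) have expected absolute values at most $r$, $2r$ and $r$. ∎

**Lemma 4.2.** *Assume A2 and A4. There is a constant $C_s$, depending only on $s$, such that with $b=C_s(1+4\pi R)^2$, both $P=Q$ and $P=\hat Q$ satisfy*

$$\|K-P\|_1\le N\Big(\int_{\mathbb R^D\setminus\square}s+\frac{bD}{12}M\varepsilon^{D+2}\Big).$$

*Proof.* Primes denote derivatives along any unit direction. Suppose $|s''|\le S$. Taylor's theorem and $s\ge0$ give $s+hs'+Sh^2/2\ge0$ for all real $h$. Hence $(s')^2\le2Ss$, which is the inequality of Glaeser (1963). So $\sqrt{s+\eta}$ is $\sqrt{S/2}$-Lipschitz for every $\eta>0$, and therefore so is $\sqrt s$. A square integrable Lipschitz function is bounded, so $s$ and $s'$ are bounded. Choose $C_s\ge S$ which bounds both.

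For $j=0,1,2$ we have $|\varphi^{(j)}|\le(2\pi R)^j\sqrt N$. The product rule then gives

$$\|H''\|_1\le bN,\qquad |g(\xi)-g(z)|^2\le bN|\xi-z|^2. \tag{3}$$

Now compare the matrices in (1) one cell at a time. For $\hat Q$, expand $H$ about $z_m$. The linear term integrates to zero, so

$$\Big\|\int_{\square_m}H-\varepsilon^DH(z_m)\Big\|_1\le\frac{bN}{2}\int_{\square_m}|\xi-z_m|^2\,d\xi .$$

For $Q$, the error is $\int_{\square_m}H-\varepsilon^Dg_mg_m^*=\int_{\square_m}(g-g_m)(g-g_m)^*$. Since the mean minimises squared distance, its trace norm is

$$\int_{\square_m}|g-g_m|^2\le\int_{\square_m}|g-g(z_m)|^2\le bN\int_{\square_m}|\xi-z_m|^2\,d\xi .$$

The last integral equals $D\varepsilon^{D+2}/12$. Sum over the $M$ cells, and use $\|H\|_1=Ns$ outside $\square$. ∎

**Theorem 4.3** (CR, Theorem 4.2). *Let $D=1$ and assume A1, A2 and A4. Fix $\varepsilon_0>0$, take $\varepsilon=\varepsilon_0M^{-(q+1)/(q+3)}$, and put*

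$$\alpha=\frac2{\sigma^2}\Big(2^{q+1}\beta k(0)\varepsilon_0^{-q}+\frac{b\varepsilon_0^3}{12}\Big).$$

*For all $\Delta,\delta>0$ and every even*

$$M\ge M_0=\Big(\frac{\alpha N}{\Delta\delta}\Big)^{\frac{q+3}{2q}},$$

*we have*

$$\mathbb P\Big[\frac{|\mathcal L-\mathfrak F|}N\ge\frac\Delta N\Big]\le\delta,\qquad \mathbb P\Big[\frac{|\mathcal L-\mathcal F|}N\ge\frac\Delta N\Big]\le\delta. \tag{4}$$

*Proof.* By A1 and evenness, $\int_{\mathbb R\setminus\square}s\le2\beta k(0)(M\varepsilon/2)^{-q}$. For $P\in\{Q,\hat Q\}$ the two lemmas give

$$\mathbb E|\mathcal L-F(P)|\le\frac{2N}{\sigma^2}\Big(2^{q+1}\beta k(0)(M\varepsilon)^{-q}+\frac b{12}M\varepsilon^3\Big)=\alpha NM^{-\frac{2q}{q+3}}\le\Delta\delta .$$

Apply Markov's inequality. ∎

The cell width is the one chosen by CR, and the upper bound on the number of features in their statement corresponds to the threshold $M_0$.

**Remark 4.4.** Dropping A3 admits the squared exponential kernel, for which $s'/s$ is unbounded. The dependence on $\delta$ can also be made logarithmic. In Lemma 4.1 with $r>0$, convexity gives

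$$\mathbb E\exp\Big(\frac1{4r}\sum_i|\lambda_i-1|w_i^2\Big)\le\mathbb Ee^{w_1^2/4}=\sqrt2 .$$

So for $\delta\in(0,1)$, equation (2) gives $|\mathcal L-F(P)|\le r\big(3/2+2\log(\sqrt2/\delta)\big)$ with probability at least $1-\delta$.

### 4.2 Higher dimensions

Both lemmas hold for every $D$. CR also state their theorem for every $D$, with an unchanged exponent (their Section 4.2 and Theorem C.3). Two issues arise when $D\ge2$.

First, their proof takes the midpoint error on a cell to be $O(\varepsilon^{3D})$, whereas A2 gives $O(\varepsilon^{D+2})$. Second, A1 controls only frequencies which are large in every coordinate. The bound their proof uses is the following.

**A1′** There are $\beta,q>0$ such that $\int_{\mathbb R^D\setminus[-\rho,\rho]^D}s\le\beta k(0)\rho^{-qD}$ for every $\rho>0$.

**Theorem 4.5.** *Let $D\ge1$, $q>0$ and $\Delta,\delta>0$, and assume A2 and A4.*

*(a) Take $\varepsilon=M^{-(q+1)/(D(q+1)+2)}$. Then (4) holds for all sufficiently large $M$.*

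*(b) With the same $\varepsilon$, and under A1′, (4) holds whenever*

$$M\ge\Big(\frac{\alpha N}{\Delta\delta}\Big)^{\frac{D(q+1)+2}{2q}},\qquad \alpha=\frac2{\sigma^2}\Big(2^{qD}\beta k(0)+\frac{bD}{12}\Big).$$

*(c) Assume A1′, and that $s$ has bounded continuous derivatives up to order $2D$. Take $\varepsilon=M^{-(q+1)/(D(q+3))}$. Then the bound for $\mathfrak F$ in (4) holds whenever $M\ge(\alpha N/(\Delta\delta))^{(q+3)/(2q)}$, where $\alpha$ depends only on $s,\sigma,\beta,q,D$ and $\max_n|x_n|$.*

*Proof.* In (a) and (b), the volume of $\square$ is $V=M\varepsilon^D=M^{2/(D(q+1)+2)}$, and $M\varepsilon^{D+2}=V^{-q}$. As $M\to\infty$ we have $V\to\infty$, so both terms in Lemma 4.2 tend to zero. Under A1′ the tail term is at most $2^{qD}\beta k(0)V^{-q}$. Lemma 4.1 and Markov's inequality give (a) and (b). Part (c) is proved in Appendix A. ∎

If the constant $\alpha$ may depend on the dataset, $\Delta$ and $\delta$, as the wording of CR permits, then (a) proves their statement in every dimension. Indeed, any threshold is at most $(\alpha N/(\Delta\delta))^{(q+3)/(2q)}$ for large enough $\alpha$. Parts (b) and (c) give rates with constants independent of $N$. Part (c) covers the squared exponential, Matérn and spectral mixture kernels.

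### 4.3 Limitations

Our constants depend on the spread of the inputs, and the exponent in Theorem 4.5(b) depends on $D$. The next result, proved in Appendix B, shows that neither dependence can be removed.

**Proposition 4.6.** *Let $\sigma=1$ and $k(\tau)=\prod_{d=1}^D(1+4\pi^2\tau_d^2)^{-7/4}$. This kernel satisfies A2 and A3, and satisfies A1 and A1′ for every $q>0$. Let $P\in\{Q,\hat Q\}$ come from a grid satisfying A4, with any $\varepsilon>0$, and suppose that*

$$\mathbb P[\mathcal L-F(P)\ge1]\le\tfrac12. \tag{5}$$

*(a) If all inputs are $0$ and $N$ is large, then $M\ge cN^{2D/7}$ for $P=\hat Q$, and $M\ge cN^{D/2}$ for $P=Q$. Here $c>0$ depends only on $D$.*

*(b) If $D=1$ and $x_n=n$, then $M\ge N-117$.*

For $D\ge2$ and $q>21$ we have $2D/7>(q+3)/(2q)$. So the higher dimensional statement of CR, read as a rate in $N$, is false for both objectives, even with bounded inputs and A1′. Part (a) also shows that $D/2$, the limit of the exponent in Theorem 4.5(b) as $q\to\infty$, cannot be improved for $\mathcal F$. Part (b) shows that no sublinear rate holds uniformly over all input locations.

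Like the original theorem, our results concern data drawn from the model at fixed hyperparameters.

## 5 Conclusions

The convergence theorem for IFF follows from a Lipschitz bound for the objective and a second order quadrature estimate, both in trace norm. The first applies to any positive semidefinite approximation of the kernel matrix, so other quadrature features need only their own version of the second. We have not determined the optimal exponent for $\mathfrak F$ under A1′ and A2 alone.

## References

A. Barnett, P. Greengard and M. Rachh. Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065, 2023.

D. R. Burt, C. E. Rasmussen and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.

D. R. Burt, C. E. Rasmussen and M. van der Wilk. Variational orthogonal features. arXiv:2006.13170, 2020.

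T. M. Cheema and C. E. Rasmussen. Integrated variational Fourier features for fast spatial modelling with Gaussian processes. *Transactions on Machine Learning Research*, 2024. arXiv:2308.14142.

C. Daskalakis, P. Dellaportas and A. Panos. How good are low-rank approximations in Gaussian process regression? *AAAI*, 2022.

P. Fink Shustin and H. Avron. Gauss-Legendre features for Gaussian process regression. arXiv:2101.01137, 2021.

G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2):203–210, 1963.

P. Greengard, M. Rachh and A. Barnett. Equispaced Fourier representations for efficient Gaussian process regression from a billion data points. arXiv:2210.10210, 2022.

A. Jawaid, A. Karatas and J. Seewig. Regular Fourier features for nonstationary Gaussian processes. *Transactions on Machine Learning Research*, 2026. arXiv:2602.23006.

E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

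M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

## A Smooth spectral densities

Both appendices use Poisson summation (Stein and Weiss, 1971, Chapter VII, Corollary 2.6), in the following shifted and scaled form. Let $\Lambda=\varepsilon(\mathbb Z+\frac12)^D$. Suppose $\Phi$ and its Fourier transform $\widetilde\Phi$ are continuous and are $O((1+|\cdot|)^{-D-\eta})$ for some $\eta>0$. Then

$$\varepsilon^D\sum_{z\in\Lambda}\Phi(z)=\sum_{j\in\mathbb Z^D}(-1)^{j_1+\dots+j_D}\,\widetilde\Phi(j/\varepsilon). \tag{6}$$

Under A4, the $z_m$ are exactly the points of $\Lambda$ in $\square$.

*Proof of Theorem 4.5(c).* Here $V=M\varepsilon^D=M^{2/(q+3)}\ge1$ and $V\varepsilon^{2D}=V^{-q}$. Constants $C$ depend only on the quantities listed in the statement.

By dilating a fixed smooth function, choose $\chi:\mathbb R^D\to[0,1]$ equal to $1$ on $\frac12\square$ and to $0$ outside $\square$. Put $\psi(\xi)=\chi(\xi/2)-\chi(\xi)$. Then $0\le\psi\le1$, and $\psi=1-\chi$ on $\square$. Since $V\ge1$, the derivatives of $\chi$ and $\psi$ are bounded independently of $M$.

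Let $\Phi$ be $\chi H$ or $\psi H$. It vanishes outside $2\square$, and the product rule gives $\|\partial_d^{2D}\Phi\|_1\le CN$, as in (3). For $j\ne0$, integrate by parts $2D$ times in a coordinate where $|j_d|$ is largest. This gives

$$\|\widetilde\Phi(j/\varepsilon)\|_1\le CNV\varepsilon^{2D}|j|^{-2D}.$$

The sum of $|j|^{-2D}$ over $j\ne0$ is finite, so (6), applied entrywise, yields

$$\Big\|\int\Phi-\varepsilon^D\sum_{z\in\Lambda}\Phi(z)\Big\|_1\le CNV^{-q}. \tag{7}$$

Now write

$$K-\hat Q=\Big(\int\chi H-\varepsilon^D\sum_{z\in\Lambda}(\chi H)(z)\Big)+\int(1-\chi)H-\varepsilon^D\sum_m(\psi H)(z_m).$$

Let $T$ be the integral of $s$ outside $\frac12\square$, so that $T\le CV^{-q}$ by A1′. The first term is bounded by (7), and the second has trace norm at most $NT$. The last sum has positive semidefinite terms, so extending it to $\Lambda$ can only increase its trace norm. By (7), that norm is at most $NT+CNV^{-q}$.

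Hence $\|K-\hat Q\|_1\le CNM^{-2q/(q+3)}$. Lemma 4.1 and Markov's inequality complete the proof. ∎

## B Lower bounds

We prove Proposition 4.6. Constants $c,C>0$ depend only on $D$.

**The assumptions.** Let $k_1(\tau)=(1+4\pi^2\tau^2)^{-7/4}$. Its spectral density $s_1$ is the density of the difference of two independent $\mathrm{Gamma}(7/4,1)$ variables, and $s(\xi)=\prod_ds_1(\xi_d)$. All moments are finite, which gives A1 and A1′ for every $q$. Since $(1+\tau^2)k_1(\tau)$ is integrable, $s_1$ has bounded continuous derivatives up to order two, which gives A2.

Factoring $(1+4\pi^2\tau^2)^{-1}$ out of $k_1$ shows that $s_1$ is the convolution of $e^{-|\xi|}/2$ with a probability measure. Hence $s_1>0$ and $s_1(\xi+h)\le e^{|h|}s_1(\xi)$, which gives A3.

In both parts, let $Z=\mathcal N(y\mid0,P+I)/\mathcal N(y\mid0,K+I)$. Then $\mathbb EZ=1$ and

$$\mathcal L-F(P)=-\log Z+\tfrac12\operatorname{tr}(K-P). \tag{8}$$

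**Part (a).** Markov's inequality gives $Z<4$ with probability at least $3/4$. By (5), this event meets the event $\mathcal L-F(P)<1$. So (8) gives $\operatorname{tr}(K-P)<2+2\log4<5$, that is,

$$N^{-1}\operatorname{tr}P>1-5/N. \tag{9}$$

Extending the grid to all of $\Lambda$ gives $N^{-1}\operatorname{tr}\hat Q\le\hat\theta^D$ and $N^{-1}\operatorname{tr}Q\le\theta^D$, where

$$\hat\theta=\varepsilon\sum_{j\in\mathbb Z}s_1\big((j+\tfrac12)\varepsilon\big),\qquad \theta=\frac1\varepsilon\sum_{j\in\mathbb Z}\Big(\int_{j\varepsilon}^{(j+1)\varepsilon}\sqrt{s_1}\Big)^2 .$$

We claim that for every $\varepsilon>0$,

$$1-\hat\theta\ge c\min(\varepsilon,1)^{7/2},\qquad 1-\theta\ge c\min(\varepsilon,1)^2. \tag{10}$$

For the first bound, $k_1''$ is integrable, so $s_1(\xi)\le C\xi^{-2}$. Thus (6) applies, and $\hat\theta\to0$ as $\varepsilon\to\infty$. Since $k_1$ decreases on $[0,\infty)$,

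$$1-\hat\theta=2\sum_{j\ge1}(-1)^{j+1}k_1(j/\varepsilon)\ge2\big(k_1(1/\varepsilon)-k_1(2/\varepsilon)\big).$$

The right side is positive and continuous in $\varepsilon$, and is asymptotic to a positive multiple of $\varepsilon^{7/2}$ as $\varepsilon\to0$. This proves the first bound.

For the second, $1-\theta$ is the squared $L^2$ distance from $\sqrt{s_1}$ to its cellwise mean. As $\sqrt{s_1}$ is continuously differentiable and not constant, $|(\sqrt{s_1})'|\ge a>0$ on some interval of length $\ell>0$. The grid cuts this interval into at most $\ell/\varepsilon+2$ pieces. A piece of length $h$ contributes at least $a^2h^3/12$ to the squared distance. By convexity the total is at least $a^2\ell^3/\big(12(\ell/\varepsilon+2)^2\big)$, which proves (10).

For large $N$, (9) and (10) force $\varepsilon\le CN^{-2/7}$ when $P=\hat Q$, and $\varepsilon\le CN^{-1/2}$ when $P=Q$. In both cases

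$$\tfrac12\le N^{-1}\operatorname{tr}P\le M\varepsilon^D\sup s,$$

and the bounds on $M$ follow.

**Part (b).** We may assume $M<N$. The off-diagonal entries in each row of $K$ are positive and sum to at most $2\sum_{j\ge1}(4\pi^2j^2)^{-1}=1/12$. Hence $K\succeq\frac{11}{12}I$.

The null space of $P$ has dimension at least $N-M$, and on it $v^\top(K+I)v\ge\frac32v^\top(P+I)v$. By the min–max principle, at least $N-M$ of the eigenvalues $\lambda_i$ in Lemma 4.1 are at least $3/2$. The diagonalisation in that lemma gives

$$\mathbb E\sqrt Z=\prod_i\lambda_i^{1/4}\,\mathbb Ee^{-(\lambda_i-1)w_i^2/4}=\prod_i\Big(\frac{4\lambda_i}{(1+\lambda_i)^2}\Big)^{1/4}\le\Big(\frac{24}{25}\Big)^{(N-M)/4}.$$

Also $\operatorname{tr}(K-P)\ge0$. For $\hat Q$ this follows from $N^{-1}\operatorname{tr}\hat Q\le\hat\theta\le1$, which holds for any inputs. For $Q$ it follows from $\varepsilon|g_m|^2\le\int_{\square_m}|g|^2$. By (5), (8) and Markov's inequality,

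$$\tfrac12\le\mathbb P[Z>e^{-1}]\le e^{1/2}(24/25)^{(N-M)/4}.$$

Therefore $N-M\le(2+4\log2)/\log(25/24)<117$. ∎
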